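\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Tt}{\mathcal T}
\newcommand{\nf}{n_{\rm f}}
\newcommand{\nc}{n_{\rm c}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\begin{document}

\title{High-temperature limits of filtering and measurement feedback for a giant cavity in waveguide QED systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A giant cavity meets a waveguide at several distant points, so its output field mixes the present cavity amplitude with past ones. This paper asks how well such a cavity can be tracked and cooled through a unidirectional, flat-band waveguide when an internal bath heats it at rate $q$. Firstly, we find the least filtering error over all quantum measurements, and the least occupation under measurement feedback to the waveguide input. We then let $q\to\infty$ with the other parameters fixed. For two coupling points, the filtering error is of order $\sqrt q$, $\sqrt q\log q$ or $q$ according as the downstream coupling is stronger than, equal to or weaker than the upstream one, with explicit constants. For any number of points, feedback attains an occupation $o(q)$ exactly when all zeros of the coupling function are imaginary. With two or more points it never beats the order $\sqrt q\log q$, and at a given total coupling rate only two equally strong couplings attain the best constant. Finally, for two equal couplings, the best observer with a constant complex gain has an error of order $q^{3/4}$.
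\end{abstract}

\section{Introduction}

A quantum filter turns a measurement record into an estimate of the present state of a system~\cite{BHJ}. When the system is in contact with a warm bath, the stationary error of the filter limits how far measurement feedback can cool it~\cite{GMS,Wilson}. For a cavity with one coupling point of rate $\gamma$, heating rate $q$ and detection efficiency $\eta$, a scalar Riccati equation gives an error of about $\sqrt{q/(\eta\gamma)}$ quanta for large $q$. Without measurement, the occupation is proportional to $q$.

Giant atoms and cavities have several coupling points and obey delay equations~\cite{Guo,Andersson}. Wu, Xue, Zhu, Zhang and Petersen~\cite{Wu} recently studied a cavity with two equal couplings to a unidirectional waveguide. As a step towards feedback control, they proposed a filter and tested numerically how it recovers from a wrong initial state. Their model has no internal bath. It is natural to ask whether the square-root law survives when one is added, because the detector sees $a(t)+a(t-T)$ and is blind at infinitely many frequencies.

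Classical theory answers part of this question. For a finite-dimensional system, the error relative to the unconditional variance tends to zero at high signal-to-noise ratio when there are no zeros in the right half-plane, and such zeros otherwise leave an error floor~\cite{KS,BSMK}. This criterion gives no rate for an infinite row of zeros on the imaginary axis. The Yovits--Jackson formula~\cite{YJ,Snyders} gives the error in estimating the observed signal, whereas here the signal must also be deconvolved. Small-noise rates are known for fractional noises~\cite{ACKM}, and the effect of infinitely many near-zeros is known for noncausal minimax deconvolution~\cite{JR}. We are not aware of a corresponding result for causal filtering of a delay system.

In this paper we reduce the high-temperature error to a single logarithmic integral, for arbitrary positions and strengths of the couplings. The cavity of~\cite{Wu} turns out to lie exactly at a transition between the laws $\sqrt q$ and $q$, where the error is asymptotic to
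\begin{equation}\label{headline}
\frac1\pi\sqrt{\frac{q}{2\eta\gamma}}\,\log q .
\end{equation}
Strengthening the downstream coupling removes the logarithm from the filtering error, but it makes the occupation under feedback through the waveguide linear in $q$. In fact no fixed giant cavity with total coupling rate $\gamma$ can be cooled by such measurement feedback asymptotically below \eqref{headline}, and only two equally strong couplings attain it. The exact optimum in Theorem 1 is assembled from standard tools, namely the right logarithmic derivative bound~\cite{YL} and Wiener--Hopf design~\cite{YBJ}. The main contributions are Theorems 2--6.

Section~\ref{s2} states the model and the two problems. Section~\ref{s3} solves them at every temperature. Section~\ref{s4} derives the high-temperature laws and compares them with the filter structure of~\cite{Wu}. Section~\ref{s5} gives examples, and Section~\ref{s6} concludes.

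\textbf{Notation.} $\mathbb C_+$ is the open right half-plane, and $\Hh^2$, $\Hh^\infty$ are its Hardy spaces; see~\cite{Hoffman} for inner and outer functions. The Laplace transform identifies $L^2(0,\infty)$ with $\Hh^2$, and $\|V\|^2=\int|V(\ii\omega)|^2\dd\omega/2\pi$. The causal filter with transfer function $V$ is written $V(\partial)$. The orthogonal projection onto $\Hh^2$ is $P_+$. For $X\in\Hh^\infty$, the adjoint of multiplication by $X$ is $\Tt_XV=P_+(\bar XV)$, so $\Tt_X\Tt_Y=\Tt_{XY}$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. Constants $C$ do not depend on $q$.

\section{System description for a heated giant cavity}\label{s2}

\subsection{Motion equation and input-output relation}

The field passes $N$ coupling points with delays $0=\tau_1<\dots<\tau_N=T$ and nonzero complex couplings $g_1,\dots,g_N$. Put $\gamma=\sum_j|g_j|^2$. The cavity also loses energy at rate $\kappa>0$ to a white bath $c_{\rm in}$ of occupation $\bar n>0$. The model is
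\begin{align}
\dot a(t)&=-\Big(\ii\omega_c+\frac{\kappa+\gamma}2\Big)a(t)-\sum_{j>k}\bar g_jg_k\,a(t-\tau_j+\tau_k)
-\ii\sum_j\bar g_jb_{\rm in}(t-\tau_j)+\sqrt\kappa\,c_{\rm in}(t),\label{motion}\\
b_{\rm out}(t)&=b_{\rm in}(t-T)-\ii\sum_jg_j\,a(t-T+\tau_j).\label{output}
\end{align}
Taking $N=2$ and $g_1=g_2=\sqrt{\gamma/2}$, and removing the bath, gives Theorems 1 and 2 of~\cite{Wu}. We call this choice of couplings the \emph{balanced cavity}.

The input $b_{\rm in}$ is in the vacuum, and we use the stationary solution. The detector receives $b=\ii\sqrt\eta\,b_{\rm out}+\sqrt{1-\eta}\,b_{\rm vac}$, where $0<\eta\le1$ and $b_{\rm vac}$ is an independent vacuum field. Set $q=\kappa\bar n$, $\sigma=\sqrt{\eta q}$ and
\begin{gather*}
D(s)=s+\ii\omega_c+\frac{\kappa+\gamma}2+\sum_{j>k}\bar g_jg_ke^{-s(\tau_j-\tau_k)},\qquad U=\frac1D,\\
G(s)=\sum_jg_je^{-s(T-\tau_j)},\qquad \tilde G(s)=\sum_j\bar g_je^{-s\tau_j}.
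\end{gather*}
The cavity is observed through the \emph{coupling function} $G$ and is driven through $\tilde G$. Direct calculation gives
\begin{equation}\label{mirror}
\tilde G(s)=e^{-sT}\,\overline{G(-\bar s)},\qquad 2\re D(\ii\omega)=\kappa+|G(\ii\omega)|^2 .
\end{equation}

Let $B$ and $\tilde B$ be the inner factors of $G$ and $\tilde G$. Both $G$ and $\tilde G$ are entire and have nonzero limits as $\re s\to+\infty$, so there are no singular factors. Thus $B$ is constant exactly when $G$ has no zero in $\mathbb C_+$. By \eqref{mirror}, $B\tilde B$ is constant exactly when all zeros of $G$ lie on the imaginary axis.

A thermal field is a vacuum field with a random displacement. We therefore write $c_{\rm in}=c_0+\sqrt{\bar n}\,\xi$, where $c_0$ is in the vacuum and $\xi$ is a classical circular complex Gaussian white noise of unit intensity. Define
\[
\alpha=\sqrt q\,U(\partial)\xi,\qquad \varphi=\sigma\,(GU)(\partial)\xi .
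\]

\textbf{Lemma 1.} (a) $U\in\Hh^2\cap\Hh^\infty$ is outer, and $|U(\ii\omega)|\asymp(1+|\omega|)^{-1}$. Its impulse response $u$ satisfies $u(0)=1$ and $e^{\epsilon t}u,\,e^{\epsilon t}u'\in L^2(0,\infty)$ for some $\epsilon>0$. The transform of $u'$ is $O((1+|\omega|)^{-1})$.

(b) Given $\xi$, the cavity at time $t$ and the field received during a bounded interval before $t$ are in the product coherent state $|\alpha(t)\rangle\otimes|\varphi\rangle$.

\textbf{Proof.} (a) The function $D(s)-s$ and its derivative are bounded in $\re s\ge-1$. By \eqref{mirror} and the Poisson formula, $\re D\ge\kappa/2$ in $\mathbb C_+$. Hence $\re D\ge\kappa/4$ in some half-plane $\re s\ge-\epsilon$. There $U$ and $sU-1=-(D-s)U$ are both $O((1+|s|)^{-1})$, and the Paley--Wiener theorem applies. Since $\re U>0$, the function $U$ is outer.

(b) The vacuum parts of $a$ and $b_{\rm out}$ are linear in the annihilation fields $(b_{\rm in}(\cdot-T),c_0)$. On the imaginary axis their transfer functions are the rows
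\[
\mathbf a=(-\ii\bar GU,\ \sqrt\kappa\,U),\qquad \mathbf b=(1-|G|^2U,\ -\ii\sqrt\kappa\,GU).
\]
By \eqref{mirror}, $U+\bar U=(\kappa+|G|^2)|U|^2$. Therefore $\mathbf a\mathbf a^\dag=U+\bar U$, $\mathbf b\mathbf b^\dag=1$ and $\mathbf a\mathbf b^\dag=\ii\,\overline{GU}$. The first identity gives $[a,a^\dag]=u(0)=1$, and the second says that $b_{\rm out}$ is a canonical field. The third function is anticausal, so $a(t)$ commutes with $b_{\rm out}^\dag(t')$ for $t'<t$. The vacuum parts annihilate the state, and the remaining parts of $a$ and $b$ are $\alpha$ and $\varphi$. $\blacksquare$

\subsection{The filtering and feedback problems}

\textbf{Definition 1.} An \emph{estimate} is the complex outcome $Z$ of an arbitrary quantum measurement (POVM) on the field received during some interval $(-L,0)$. The \emph{optimal filtering error} is $\nf=\inf\E|\alpha(0)-Z|^2$, over all $L$ and all estimates.

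By Lemma 1, $\E|\alpha(0)-Z|^2$ is the mean number of quanta left after the cavity is displaced by $-Z$. Thus $2\nf+1$ is the least trace of the quadrature error covariance.

A controller adds a classical drive $\ii\beta(t)$ to $b_{\rm in}(t)$, with $\beta=0$ for $t<0$. This adds $z=(U\tilde G)(\partial)\beta$ to $a$, so the occupation becomes $\E|\alpha+z|^2$. The drive also displaces the output, by an amount that the controller knows and can undo before measuring. A causal measurement of the driven field is therefore a causal measurement of the undriven field.

\textbf{Definition 2.} A measurable process $\beta$ is \emph{admissible} if $\sup_t\E|\beta(t)|^2<\infty$ and, for each $t$, its path up to $t$ is the outcome of a POVM on the undriven field received during $(0,t)$. The \emph{optimal controlled occupation} is
\[
\nc=\inf_\beta\ \liminf_{L\to\infty}\frac1L\int_0^L\E|\alpha(t)+z(t)|^2\,\dd t .
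\]

Adaptive, non-Gaussian and nonlinear schemes are admissible, and there is no common bound on their power. Coherent feedback is not included.

\section{Optimal filter and controller design}\label{s3}

Heterodyne detection gives the record $y=\varphi+\nu$, where $\nu$ is a unit circular white noise independent of $\xi$. For $K\in\Hh^2$, the filter $\sqrt q\,K(\partial)y$ has error $qJ(K)$, where
\begin{equation}\label{J}
J(K)=\|U-\sigma GUK\|^2+\|K\|^2 .
\end{equation}
The next lemma, a form of the bound of Yuen and Lax~\cite{YL}, shows that no other measurement does better.

\textbf{Lemma 2.} Let $Z$ be a square-integrable estimate. There is a unique $K\in\Hh^2$ such that the projection of $Z$ onto the closed complex linear span of $\xi$ is $\sqrt q\,(K(\partial)\varphi)(0)$. It satisfies $q\|K\|^2\le\E|Z|^2$ and $\E|\alpha(0)-Z|^2\ge qJ(K)$.

\textbf{Proof.} After adding an ancilla in a pure state $\chi$, we may regard $Z$ as a normal operator. Put $\Psi=|\varphi\rangle\otimes\chi$. For $v\in L^2(\mathbb R)$ and $f\in L^2(-L,0)$, let
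\[
\xi_v=\int v\,\bar\xi\,\dd t,\qquad d_f=\int f\,(b^\dag-\bar\varphi)\,\dd t .
\]
For the inner product $\E\langle\cdot,\cdot\rangle$, the maps $v\mapsto\xi_v\Psi$ and $f\mapsto d_f\Psi$ are isometries with orthogonal ranges. Define $c\in L^2(\mathbb R)$ and $k\in L^2(-L,0)$ by
\[
\E\langle Z^\dag\Psi,\xi_v\Psi\rangle=\int cv,\qquad \E\langle Z^\dag\Psi,d_f\Psi\rangle=\int kf .
\]
Bessel's inequality gives $\E|Z|^2\ge\|c\|^2+\|k\|^2$. The projection of $Z$ onto the span of $\xi$ is $\int c\,\xi$.

Write $\varphi|_{(-L,0)}=A\xi$, where $A$ is a Hilbert--Schmidt operator. If $Z$ is bounded, then $\langle\Psi,Z\Psi\rangle$ is a smooth function of $\varphi$ with bounded derivative. The complex-linear part of its derivative in the direction $f$ is $\langle\Psi,Zd_f\Psi\rangle$. Gaussian integration by parts therefore gives $\int cv=\int k\,Av$. Both sides are continuous in $Z^\dag\Psi$, so truncation extends this identity to square-integrable $Z$. Hence $\int c\,\xi=\int k\,\varphi$.

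Let $\sqrt q\,K$ be the transform of $k(-t)$. It is unique because $GU\ne0$ almost everywhere. Finally,
\[
\E|\alpha(0)-Z|^2=\E\Big|\alpha(0)-\int c\,\xi\Big|^2+\E|Z|^2-\|c\|^2\ge qJ(K).\qquad\blacksquare
\]

Let $W$ be the outer function with $|W|^2=1+\sigma^2|GU|^2$, so that $W^{\pm1}\in\Hh^\infty$. With a suitable constant phase in $W$, we have $\sigma GU/W=BF$, where $F$ is outer, $F(1)>0$ and
\begin{equation}\label{ell}
|F(\ii\omega)|^2=e^{-\ell(\omega)},\qquad \ell(\omega)=\log\Big(1+\frac{|D(\ii\omega)|^2}{\sigma^2|G(\ii\omega)|^2}\Big).
\end{equation}

\textbf{Theorem 1.} For the system \eqref{motion}--\eqref{output} and every $q>0$,
\begin{equation}\label{exact}
\nf=q\big(\|U\|^2-\|\Tt_{BF}U\|^2\big),\qquad \nc=q\big(\|U\|^2-\|\Tt_{B\tilde BF}U\|^2\big).
\end{equation}
Both values are approached by heterodyne detection with linear processing. The optimal stationary filter is $\sqrt q\,K(\partial)y$ with $K=W^{-1}\Tt_{BF}U$.

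\textbf{Proof.} Kernels of compact support are dense in $\Hh^2$, so Lemma 2 and \eqref{J} give $\nf=q\min_{\Hh^2}J$. We claim that $\nc=q\min_{\tilde B\Hh^2}J$.

For $Q\in\Hh^2$, the drive $\beta=-\sqrt q\,Q(\partial)(y1_{t>0})$ is admissible and has cost $qJ(U\tilde GQ)$. The set $U\tilde G\Hh^2$ is dense in $\tilde B\Hh^2$ by Beurling's theorem. This proves the upper bound.

Conversely, let $\beta$ be admissible. Apply Lemma 2, with time origin $t$, to $-\beta(t)$ and $-z(t)$, and call the resulting functions $Q_t$ and $K_t$. They are bounded in $\Hh^2$, and $Q_t=0$ for $t<0$. Let $h$ be the impulse response of $U\tilde G$. Linearity of the projection gives $K_t=\int_0^\infty h(r)e^{-sr}Q_{t-r}\,\dd r$. The averages $K^L$ and $Q^L$ over $0\le t\le L$ thus satisfy
\[
\|K^L-U\tilde GQ^L\|\le\frac2L\,\sup_t\|Q_t\|\int_0^\infty r|h(r)|\,\dd r\longrightarrow0 .
\]
Since $J$ is convex, the average cost up to time $L$ is at least $qJ(K^L)$. Since $J$ is Lipschitz on bounded sets, the claim follows.

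Now let $I$ be $1$ or $\tilde B$. For $K\in I\Hh^2$ write $WK=IX$, where $X$ ranges over $\Hh^2$. Then
\[
J(K)=\|U\|^2-2\re\langle\Tt_{BIF}U,X\rangle+\|X\|^2,
\]
which is least at $X=\Tt_{BIF}U$. $\blacksquare$

\textbf{Remark 1.} By \eqref{mirror}, a zero of $G$ in the left half-plane is a zero of $\tilde G$ in the right half-plane. It causes no floor in filtering, but it obstructs actuation. Related reflection symmetries of finite-dimensional linear quantum systems are studied in~\cite{DZLP}.

\section{High-temperature performance}\label{s4}

From now on $q\to\infty$, with $\kappa$, $\eta$, $\omega_c$, the couplings and the delays fixed.

\subsection{Reduction to a logarithmic integral}

Define
\begin{equation}\label{Lambda}
\Lambda=\int\ell\,|U|^2\frac{\dd\omega}{2\pi}=\int\psi\big(|D(\ii\omega)|,\sigma|G(\ii\omega)|\big)\frac{\dd\omega}{2\pi},
\qquad\psi(d,c)=\frac1{d^2}\log\Big(1+\frac{d^2}{c^2}\Big).
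\end{equation}
Since $GU$ is a nonzero element of $\Hh^\infty$, the function $\log|GU|$ is integrable for $\dd\mu=\dd\omega/(\pi(1+\omega^2))$. Hence $\Lambda$ is finite, and $\Lambda\to0$ by dominated convergence.

\textbf{Theorem 2.} Let $(n,\Theta)$ be $(\nf,B)$ or $(\nc,B\tilde B)$, and put $\rho=\operatorname{dist}(U,\Theta\Hh^2)^2$. Then $n\ge\rho q$ for every $q$, and
\begin{equation}\label{expansion}
\frac nq=\rho+\int\ell\,|\Tt_\Theta U|^2\frac{\dd\omega}{2\pi}+O(\Lambda^{4/3}).
\end{equation}
If $\Theta$ is constant, then $n=q\Lambda\,(1+O(\Lambda^{1/3}))$. Otherwise $\rho>0$ and $n\sim\rho q$. In particular, $\nf=o(q)$ if and only if $G$ has no zero in $\mathbb C_+$, and $\nc=o(q)$ if and only if all zeros of $G$ lie on the imaginary axis. In the latter case $\nc=\nf$ for every $q$.

\textbf{Proof.} Put $V_\theta=\Tt_{\Theta F^\theta}U$ for $0\le\theta\le1$. Then $\rho=\|U\|^2-\|V_0\|^2$, and \eqref{exact} reads
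\[
n/q=\rho+\|V_0\|^2-\|V_1\|^2 .
\]
This is at least $\rho$ because $\Tt_F$ is a contraction. We show that $V_\theta$ stays pointwise close to $V_0$, and then add up the loss of norm in small steps of $\theta$.

Let $\delta=\int\ell\,\dd\mu$. Then $\delta\asymp\Lambda$ and $F(1)=e^{-\delta/2}$. The Poisson formula gives
\begin{equation}\label{Fclose}
\int|F^\theta-1|^2\dd\mu=\int e^{-\theta\ell}\dd\mu-2e^{-\theta\delta/2}+1 .
\end{equation}
This quantity is at most $\delta$. For fixed $\sigma$ it is also $o(\theta)$ as $\theta\to0$, since its derivative at $\theta=0$ is $-\delta+\delta$.

The operator $S=\Tt_{\Theta(F^\theta-1)}$ has norm at most $2$. It commutes with the left shifts $\Tt_{e^{-sr}}$ of $L^2(0,\infty)$, and hence with their generator $\dd/\dd t$. So $w=Su$, the impulse response of $V_\theta-V_0$, satisfies $w'=Su'$. Lemma 1(a) and \eqref{Fclose} give
\[
\|w\|+\|w'\|\le C\sqrt\delta,\qquad \|w(r+\cdot)\|+\|w'(r+\cdot)\|\le Ce^{-\epsilon r}\quad(r\ge0).
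\]
Applying the Cauchy--Schwarz inequality on unit intervals, we obtain
\[
\|w\|_{L^1}+\|w'\|_{L^1}\le C\sum_{r=0}^\infty\min(\sqrt\delta,e^{-\epsilon r})\le C\sum_{r=0}^\infty\delta^{1/3}e^{-\epsilon r/3}\le C\delta^{1/3}.
\]
The transform of $w$ is bounded both by $\|w\|_{L^1}$ and by $2\|w'\|_{L^1}/|\omega|$. The same argument applies to $\Tt_{\Theta F^\theta}u$, using only the exponential bound. Uniformly in $\theta$, therefore,
\begin{equation}\label{pointwise}
|V_\theta(\ii\omega)-V_0(\ii\omega)|\le\frac{C\delta^{1/3}}{1+|\omega|},\qquad |V_\theta(\ii\omega)|\le\frac C{1+|\omega|}.
\end{equation}

For integers $0\le j<m$ we have $V_{(j+1)/m}=P_+(\overline{F^{1/m}}\,V_{j/m})$, and so
\[
\|V_{j/m}\|^2-\|V_{(j+1)/m}\|^2=\int(1-e^{-\ell/m})|V_{j/m}|^2\frac{\dd\omega}{2\pi}
+\big\|(1-P_+)\big((\overline{F^{1/m}}-1)V_{j/m}\big)\big\|^2 .
\]
By \eqref{Fclose} and \eqref{pointwise}, the last term is $o(1/m)$ uniformly in $j$, for fixed $\sigma$. Replacing $V_{j/m}$ by $V_0$ in the integral changes it by at most $C\delta^{4/3}/m$. Sum over $j$ and let $m\to\infty$. Since $m(1-e^{-\ell/m})$ increases to $\ell$, we obtain \eqref{expansion}.

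The integral in \eqref{expansion} is $O(\Lambda)$ by \eqref{pointwise}, and it equals $\Lambda$ when $\Theta$ is constant. Since $U$ is outer, $\rho=0$ exactly when $\Theta$ is constant. The last assertions follow from the description of $B$ and $\tilde B$ in Section~\ref{s2} and from \eqref{exact}. $\blacksquare$

\subsection{Scaling laws}

The function $\psi(d,c)$ decreases in $d$, while $d^2\psi(d,c)$ increases. Hence
\begin{equation}\label{compare}
\psi(d,c)\le\max(1,d'/d)^2\,\psi(d',c)\qquad(d,d',c>0).
\end{equation}

\textbf{Theorem 3.} Suppose that $G$ has no zero in $\mathbb C_+$.

(a) If $\inf_\omega|G(\ii\omega)|>0$, then
\[
\nf\sim\sqrt{\frac q\eta}\ \lim_{R\to\infty}\frac1{2R}\int_{-R}^R\frac{\dd\omega}{|G(\ii\omega)|}.
\]

(b) Suppose that the delays are commensurate, so that $G(s)=p(e^{-s\tau})$ for a polynomial $p$ and some $\tau>0$. Suppose also that $p$ has zeros on the unit circle, and let $m$ be their largest multiplicity. If $m=1$, then
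\[
\nf\sim\frac1{2\pi}\sqrt{\frac q\eta}\,\log q\sum_{p(\zeta)=0,\ |\zeta|=1}\frac1{|p'(\zeta)|}.
\]
If $m\ge2$, then
\[
\nf\sim\frac{q\,(\eta q)^{-1/(2m)}}{\sin(\pi/2m)}\sum_{\omega_*}\Big|\frac{m!}{G^{(m)}(\ii\omega_*)}\Big|^{1/m}|D(\ii\omega_*)|^{1/m-2},
\]
where the convergent sum runs over the zeros $\ii\omega_*$ of $G$ on the imaginary axis that have multiplicity $m$.

\textbf{Proof.} By Theorem 2 it suffices to evaluate $\Lambda$.

(a) The substitution $\omega=\sigma x$ gives
\[
\sigma\Lambda=\int\psi\big(|D(\ii\sigma x)|/\sigma,\ |G(\ii\sigma x)|\big)\frac{\dd x}{2\pi}.
\]
Here $|D(\ii\sigma x)|/\sigma$ tends to $|x|$ uniformly and is at least $|x|/C$. The integrand is thus dominated by the integrable function $\psi(|x|/C,\inf|G|)$. A continuous function of $|G(\ii\omega)|$ is almost periodic, so its average over a dilated interval $\sigma I$ tends to its mean. Approximating by step functions in $x$, we find that $\sigma\Lambda$ tends to the mean over $\omega$ of $\int\psi(|x|,|G(\ii\omega)|)\,\dd x/2\pi=1/|G(\ii\omega)|$.

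(b) Let
\[
\Phi(x)=\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\frac{x^2}{|p(e^{\ii\theta})|^2}\Big)\dd\theta .
\]
Rescale near each zero and use $\int_{\mathbb R}\log(1+|t|^{-2m})\,\dd t=2\pi/\sin(\pi/2m)$. As $x\to0$, this gives
\[
\Phi(x)\sim c_mx^{1/m},\qquad c_m=\frac1{\sin(\pi/2m)}\sum_\zeta\Big|\frac{m!}{p^{(m)}(\zeta)}\Big|^{1/m},
\]
where $\zeta$ runs over the zeros of multiplicity $m$ on the circle. Also $\Phi(x)=O(\log x)$ at infinity, so $\Phi(x)\le Cx^{1/m}$ for all $x$.

Cut the frequency axis into consecutive periods of length $2\pi/\tau$ with centres $\omega_k$, $k\in\mathbb Z$. Let $\Lambda_k$ be the part of \eqref{Lambda} on the $k$th period, and put $d_k=|D(\ii\omega_k)|=2\pi|k|/\tau+O(1)$. On that period, both $|D|/d_k$ and its inverse are $1+O(1/(1+|k|))$. By \eqref{compare},
\begin{equation}\label{period}
\Lambda_k=\frac{\Phi(d_k/\sigma)}{\tau d_k^2}\Big(1+O\Big(\frac1{1+|k|}\Big)\Big)
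\end{equation}
uniformly in $\sigma$.

Let $m=1$. The error terms in \eqref{period} sum to $O(1/\sigma)$. For fixed $\varepsilon>0$, so do the terms with $d_k>\varepsilon\sigma$. Up to a factor that tends to $1$ as $\varepsilon\to0$, the other terms sum to
\[
\frac{c_1}{\sigma\tau}\sum_{d_k\le\varepsilon\sigma}\frac1{d_k}\sim\frac{c_1\log\sigma}{\pi\sigma}.
\]
Since $\log\sigma\sim\frac12\log q$, this is the first formula.

Let $m\ge2$, and choose the periods so that no endpoint is a zero of $G$. By \eqref{period}, $\sigma^{1/m}\Lambda_k\le Cd_k^{1/m-2}$, which is summable. For fixed $k$, the same rescaling shows that each zero $\ii\omega_*$ of multiplicity $m$ in the period contributes
\[
\frac1{|D(\ii\omega_*)|^2\sin(\pi/2m)}\Big|\frac{m!\,D(\ii\omega_*)}{G^{(m)}(\ii\omega_*)}\Big|^{1/m}
\]
to $\lim\sigma^{1/m}\Lambda_k$, and that the rest of the period contributes nothing. Dominated convergence completes the proof. $\blacksquare$

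For two coupling points, all the constants can be computed.

\textbf{Theorem 4.} Let $N=2$ and $g_1,g_2>0$. Put $r=\min(g_1,g_2)/\max(g_1,g_2)$, $\Gamma=\kappa+|g_1^2-g_2^2|$ and
\[
\rho_2=\frac{(1-r^2)(1-e^{-\Gamma T})}{\Gamma\,\big|1+re^{-(\Gamma/2+\ii\omega_c)T}\big|^2}.
\]

(a) If $g_1<g_2$, then $\nc\sim\rho_2q$ and
\[
\nf\sim\frac{\sqrt{q/\eta}}{\operatorname{AGM}(g_2+g_1,\,g_2-g_1)},
\]
where AGM is the arithmetic-geometric mean.

(b) If $g_1>g_2$, then $\nf=\nc\sim\rho_2q$.

(c) If $g_1=g_2=\sqrt{\gamma/2}$, then
\[
\nf=\nc=\frac1\pi\sqrt{\frac q{2\eta\gamma}}\,\big[\log(8\eta\gamma q)+2+2C_0+o(1)\big],
\]
where, with $\omega_k=(2k+1)\pi/T$,
\[
C_0=\lim_{R\to\infty}\Big(\frac\pi T\sum_{|\omega_k|\le R}\frac1{\sqrt{\kappa^2/4+(\omega_c+\omega_k)^2}}-\log R\Big).
\]

\textbf{Proof.} With $\zeta=e^{-sT}$ we have $G=g_2+g_1\zeta$ and $\tilde G=g_1+g_2\zeta$. If $g_1<g_2$, then $G$ is bounded away from zero in the closed right half-plane. Moreover,
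\[
|g_2+g_1e^{\ii\theta}|^2=(g_2+g_1)^2\cos^2(\theta/2)+(g_2-g_1)^2\sin^2(\theta/2).
\]
Theorem 3(a) and Gauss's integral for the AGM give $\nf$ in (a).

If $g_1\ne g_2$, then one of $B,\tilde B$ is constant and the other is $\Theta=(r+\zeta)/(1+r\zeta)$. The nonconstant one is $B$ exactly when $g_1>g_2$. Identify $v\in L^2(0,\infty)$ with the power series $\sum_k\zeta^kv(\cdot+kT)$, whose coefficients lie in $L^2(0,T)$. Then $\Theta\Hh^2$ consists of the series that vanish at $\zeta=-r$. Therefore
\[
\operatorname{dist}(U,\Theta\Hh^2)^2=(1-r^2)\int_0^T|w(t)|^2\dd t,\qquad w(t)=\sum_{k\ge0}(-r)^ku(t+kT).
\]
The equation $u'=-(\ii\omega_c+(\kappa+\gamma)/2)u-g_1g_2u(\cdot-T)$ gives $w'=-(\ii\omega_c+\Gamma/2)w$. The value $u(0)=1$ gives $w(0)=1-rw(T)$. Solving for $w$ shows that the squared distance is $\rho_2$. Theorem 2 now gives (b) and the rest of (a).

For (c), the zeros of $G$ are the points $\ii\omega_k$, and we centre the periods in \eqref{period} there. Then $d_k^2=\kappa^2/4+(\omega_c+\omega_k)^2$. Jensen's formula gives $\Phi(x)=2\arsinh(x/\sqrt{2\gamma})$. Put $A=\sigma\sqrt{2\gamma}$ and $f(d)=2\arsinh(d/A)/(Td^2)$.

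For fixed $k$, rescaling near $\omega_k$ shows that $\sigma(\Lambda_k-f(d_k))\to0$. By \eqref{period}, this difference is $O((1+|k|)^{-2})$ uniformly in $\sigma$. Hence $\Lambda=\sum_kf(d_k)+o(1/\sigma)$.

Fix a large $R$. The terms with $|\omega_k|\le R$ sum to $(2/(TA))\sum1/d_k+o(1/A)$. Since $|f'(d)|\le C/(Ad^2)$, the other terms sum, up to $O(1/(AR))$, to
\[
\frac2\pi\int_R^\infty\frac{\arsinh(x/A)}{x^2}\,\dd x=\frac2{\pi A}\Big(1+\log\frac{2A}R+o(1)\Big).
\]
Letting first $\sigma$ and then $R$ tend to infinity gives $\Lambda=(2/(\pi A))(1+\log2A+C_0+o(1))$. The remainder $\Lambda^{4/3}$ in Theorem 2 is $o(1/\sigma)$, so (c) follows. $\blacksquare$

\textbf{Remark 2.} The logarithm is a harmonic sum over the blind frequencies $\omega_k$, cut off at $A=\sqrt{2\eta\gamma q}$. Its coefficient does not depend on $T$, $\omega_c$ or $\kappa$, but the limit is not uniform in these parameters. In a device, these laws can be expected only when $AT\gg1$ and the couplings are flat over a band of width $A$.

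\subsection{The best giant cavity for feedback}

The next bound needs no assumption on the delays.

\textbf{Theorem 5.} For every $N\ge2$, all delays, and all nonzero complex couplings with $\sum_j|g_j|^2=\gamma$,
\begin{equation}\label{barrier}
\liminf_{q\to\infty}\frac{\nc}{\sqrt{q/\eta}\,\log q}\ \ge\ \frac1{\pi\sqrt{2\gamma}} .
\end{equation}
Equality holds if and only if $N=2$ and $|g_1|=|g_2|$.

\textbf{Proof.} If $G$ has a zero off the imaginary axis, the left side is infinite by Theorem 2. Otherwise $\nc\sim q\Lambda$, and $G$ and $\tilde G$ are outer functions with the same boundary modulus. They then differ by a unimodular constant, so $|g_1|=|g_N|$. Multiplying all couplings by one phase does not change $\Lambda$, so we may assume $\tilde G=G$. By \eqref{mirror}, $f(\omega)=e^{\ii\omega T/2}G(\ii\omega)$ is then real.

For $v>0$ and real $\vartheta$, consider the bounded analytic function
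\[
X(s)=G(s)+\frac v2\big(e^{\ii\vartheta}-e^{-\ii\vartheta}e^{-sT}\big).
\]
On the imaginary axis, $e^{\ii\omega T/2}X=f+\ii v\sin(\vartheta+\omega T/2)$, so $|X|^2\le|G|^2+v^2$. At a point $s_0=x+\ii\omega_0\in\mathbb C_+$, the choice $\vartheta=\arg G(s_0)$ gives $|X(s_0)|\ge|G(s_0)|+v(1-e^{-xT})/2$.

Fix $0<c<1/(2|g_N|)$. Since $G(s_0)\to g_N$ uniformly as $x\to\infty$, we can fix $x$ so that $|X(s_0)/G(s_0)|\ge1+cv$ for all $v$ and $\omega_0$. Let $P_x(t)=x/(\pi(x^2+t^2))$. The value $\log|X(s_0)|$ is at most the Poisson integral of $\log|X|$, and equality holds for the outer function $G$. Hence
\begin{equation}\label{local}
\int\log\Big(1+\frac{v^2}{|G(\ii\omega)|^2}\Big)P_x(\omega-\omega_0)\,\dd\omega\ \ge\ 2\log(1+cv).
\end{equation}

Take $v=|\omega_0|/\sigma$, divide by $\omega_0^2$, and integrate over $|\omega_0|\ge R$. The right side becomes
\[
4\int_R^\infty\frac{\log(1+ct/\sigma)}{t^2}\,\dd t\sim\frac{4c\log\sigma}\sigma .
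\]
For the left side, use \eqref{compare} and $|D(\ii\omega)|\le|\omega_0|+|\omega-\omega_0|+C$. They bound it above by
\[
\int\psi\big(|D(\ii\omega)|,\sigma|G(\ii\omega)|\big)\int_{|\omega_0|\ge R}\Big(1+\frac{|\omega-\omega_0|+C}{|\omega_0|}\Big)^2P_x(\omega-\omega_0)\,\dd\omega_0\,\dd\omega .
\]
The function $(|t|+C)^2P_x(t)$ is bounded. By Minkowski's inequality, the inner integral is therefore at most $(1+C_xR^{-1/2})^2$, where $C_x$ does not depend on $\omega$ or $R$. The left side is thus at most $2\pi\Lambda(1+C_xR^{-1/2})^2$.

Let $\sigma\to\infty$, then $R\to\infty$, and then $c\to1/(2|g_N|)$. We get $\liminf\sigma\Lambda/\log\sigma\ge1/(\pi|g_N|)$, so the left side of \eqref{barrier} is at least $1/(2\pi|g_N|)$. Finally, $\gamma\ge|g_1|^2+|g_N|^2=2|g_N|^2$, and the inequality is strict if $N\ge3$. If $N=2$ and $|g_1|=|g_2|$, all zeros of $G$ are imaginary and simple, and Theorem 3(b) gives equality in \eqref{barrier}. $\blacksquare$

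\textbf{Remark 3.} Up to an exponential factor, the real-rooted exponential polynomials are exactly the restrictions of Lee--Yang polynomials to positive lines in the torus~\cite{ACV}. By Theorem 2, this family describes all the cavities with $\nc=o(q)$.

\subsection{Observers with a constant gain}

The filter of~\cite{Wu} is a copy of the delay equation, corrected by a gain times the current residual. It does not revise its past estimates, as the classical optimal filter for a delay system does~\cite{Kwak}. For the balanced cavity and the heterodyne record, the version of this structure with a constant gain $k\in\mathbb C$ is
\begin{equation}\label{observer}
\dot{\hat\alpha}=-\Big(\ii\omega_c+\frac\kappa2\Big)\hat\alpha-\frac\gamma2(\hat\alpha+\hat\alpha_T)
+k\Big(y-\sqrt{\frac{\eta\gamma}2}\,(\hat\alpha+\hat\alpha_T)\Big),
\end{equation}
where $\hat\alpha_T(t)=\hat\alpha(t-T)$. Let $n_{\rm o}$ be the infimum of the stationary error $\E|\alpha-\hat\alpha|^2$ over all $k$ for which the error dynamics is exponentially stable.

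\textbf{Theorem 6.} For the balanced cavity,
\[
n_{\rm o}\sim\frac23\Big(\frac{6q^3}{\eta\gamma\kappa^2}\Big)^{1/4}.
\]
In particular, $n_{\rm o}/\nf\asymp q^{1/4}/\log q$.

\textbf{Proof.} Put $M=\gamma/2+k\sqrt{\eta\gamma/2}$ and $M_0=\ii\omega_c+\kappa/2+M$. The error $e=\alpha-\hat\alpha$ obeys
\[
\dot e(t)=-M_0e(t)-Me(t-T)+\sqrt q\,\xi(t)-k\nu(t).
\]
Let $w$ be the fundamental solution and $R(r)=\int_0^\infty w(t+r)\overline{w(t)}\,\dd t$. The stationary error is $(q+|k|^2)R_0$, where $R_0=R(0)$.

We estimate $R_0$ by the covariance method of K\"uchler and Mensch~\cite{KM}. We have $|R|\le R_0$, $R(-r)=\overline{R(r)}$ and $\re R'(0^+)=-1/2$. On $(0,T)$, the functions $R(r)$ and $Y(r)=R(r-T)=\overline{R(T-r)}$ satisfy
\[
R'=-M_0R-MY,\qquad Y'=\bar MR+\bar M_0Y .
\]
Hence $f(r)=\re\big(e^{\ii r\im M_0}R(r)\big)$ satisfies $f(0)=R_0$, $f'(0)=-1/2$, $|f|\le R_0$ and
\[
f''=\lambda^2f,\qquad \lambda^2=(\re M_0)^2-|M|^2=\frac{\kappa^2}4+\kappa\re M-(\im M)^2 .
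\]
If $\lambda^2>0$, take $\lambda>0$. The condition $|f(T)|\le R_0$ then reads
\begin{equation}\label{sandwich}
\tanh(\lambda T/2)\le2\lambda R_0\le\coth(\lambda T/2).
\end{equation}
If $\lambda=0$, it gives $R_0\ge T/4$. If $\lambda^2<0$, the solution of $f''=\lambda^2f$ falls below $-R_0$ before $r=\pi/|\lambda|$. So $|\lambda|T<\pi$, and $f(T)\ge-R_0$ gives $R_0\ge\tan(|\lambda|T/2)/(2|\lambda|)\ge T/4$.

The function $\tanh(\lambda T/2)/(2\lambda)$ decreases from $T/4$. In every case, therefore, $R_0$ is at least its value at $\lambda=(\kappa^2/4+\kappa|M|)^{1/2}$. Bounded gains thus give an error of order at least $q$. As $|M|\to\infty$, the error is at least
\[
(1-o(1))\,\frac{q+2|M|^2/(\eta\gamma)}{2\sqrt{\kappa|M|}},
\]
uniformly in $q$. The fraction is least at $|M|^2=\eta\gamma q/6$, where it takes the stated value. Every real $M>0$ is stabilizing, by Lemma 1(a) with $\gamma$ replaced by $2M$. The upper bound in \eqref{sandwich} shows that $M=\sqrt{\eta\gamma q/6}$ attains the stated value asymptotically. $\blacksquare$

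\textbf{Remark 4.} Theorem 6 concerns constant, phase-insensitive gains for the heated cavity. It makes no claim about time-varying or phase-sensitive gains.

\section{Examples}\label{s5}

\subsection{Reversing the waveguide}

Compare $(g_1,g_2)=(g,2g)$ with $(g_1,g_2)=(2g,g)$. The two cavities have the same $D$ and the same $|G(\ii\omega)|$. They therefore have the same free decay, the same stationary occupation and the same stationary state of the output field. Nevertheless, Theorem 4 gives $\nf\sim\sqrt{q/\eta}/(g\operatorname{AGM}(3,1))$ for the first, where $\operatorname{AGM}(3,1)\approx1.864$. For the second, with $\Gamma=\kappa+3g^2$, every measurement at every temperature has an error of at least $\rho_2q\ge q(1-e^{-\Gamma T})/(3\Gamma)$.

\subsection{Equally spaced points}

For $N\ge2$ equal couplings $g>0$, the polynomial in Theorem 3 is $p(\zeta)=g(1-\zeta^N)/(1-\zeta)$. Its zeros are simple and lie on the unit circle, where $|p'(\zeta)|=gN/|1-\zeta|$. Hence
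\[
\nf=\nc\sim\frac{\cot(\pi/2N)}{\pi gN}\sqrt{\frac q\eta}\,\log q .
\]
For binomial couplings, $p(\zeta)=g(1+\zeta)^m$ with $m\ge2$, and $\nf=\nc\asymp q^{1-1/(2m)}$. Thus the profile $(1,1,1)$ gives the order $\sqrt q\log q$, while $(1,2,1)$ gives $q^{3/4}$.

\subsection{Generically spaced points}

Let the numbers $T-\tau_j$, $j<N$, be rationally independent. If $|g_N|\ge\sum_{j<N}|g_j|$, then $G$ has no zero in $\mathbb C_+$. Otherwise the function $|g_N|-\sum_{j<N}|g_j|e^{-s(T-\tau_j)}$ has a positive zero. By Kronecker's theorem it is, up to a phase, a locally uniform limit of vertical translates of $G$. Hurwitz's theorem then gives a zero of $G$ in $\mathbb C_+$. Thus $\nf=o(q)$ exactly when $|g_N|\ge\sum_{j<N}|g_j|$.

For $N\ge3$ this condition forces $|g_N|>|g_1|$. By the first paragraph of the proof of Theorem 5, the zeros of $G$ cannot then all be imaginary. So with three or more generically spaced points, $\nc\asymp q$ for every choice of couplings.

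\section{Conclusion}\label{s6}

We have determined the optimal filtering error of a heated giant cavity, and its optimal occupation under measurement feedback through the waveguide. At high temperature, zeros of the coupling function in the right half-plane make the first linear in the heating rate, and zeros anywhere off the imaginary axis do the same to the second. Two equal couplings give the law $\sqrt q\log q$, with the best feedback constant among all giant cavities of the same total coupling rate. An observer with a constant complex gain does not reach this law.

Two questions remain. For incommensurate delays with no zeros in $\mathbb C_+$ and $\inf_\omega|G(\ii\omega)|=0$, Theorem 2 reduces the filtering error to \eqref{Lambda}, but we have not evaluated that integral. Coherent feedback lies outside Definition 2 and may obey different limits.

\end{document}
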